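\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cvx}{\mathrm{cvx}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{How Large Must a Geometric Proof of Calibration Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mannor and Stoltz derive calibration from the approachability of a convex set in a vector-valued game. We ask whether another game could do better. With a convex target it cannot: their dimension is asymptotically optimal, leading constant included, and so is the exponent of their rate. Non-convex targets can be exponentially more succinct. Up to polynomial factors, their least dimension equals the minimax number of rounds needed for calibration, which at fixed accuracy is polynomial in the number of outcomes. For two outcomes we identify the exponent of this least dimension exactly. The best rate that Blackwell's Euclidean bound can then certify is strictly faster than $T^{-1/3}$ and strictly slower than the minimax rate.
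\end{abstract}

\section{Motivation.}

Reviewing calibration for $d$--dimensional outcomes, Tang~\cite{Tang} writes:
\begin{quote}
{\small In high dimensions, however, the classical algorithms choose their predictions from an $\e$-net, and they need $(1/\e)^{O(d)}$ rounds.}
\end{quote}
One of the algorithms in question is that of Mannor and Stoltz~\cite{MS}. For $A$ outcomes, they take an $\e$--grid of $N_\e$ forecasts, define a payoff with values in a space of dimension $(A-1)N_\e$, and check that a ball of this space is approachable. Blackwell's theorem~\cite{Bla} then gives calibration, and its dimension-free Euclidean bound gives the rate $T^{-1/(A+1)}$. Faster forecasters have since been found, both for two outcomes (Dagan et al.~\cite{Dagan}) and for many (Peng~\cite{Peng}), by quite different arguments. Could a better choice of payoff and target have produced them?

In this paper we optimize over all payoffs and all targets, and the answer depends on convexity. The least dimension of a game from which $\e$--calibration follows is given below.
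\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & convex targets & arbitrary closed targets \\ \hline
$A=2$, $\e\to0$ & $(1+o(1))/\e$ & $\e^{-\kappa+o(1)}$ \\
$A$ fixed, $\e\to0$ & $(1+o(1))(A-1)N_\e \asymp \e^{-(A-1)}$ & at most $\e^{-(A-2+\kappa)+o(1)}$ \\
$\e$ small, $A\geq \e^{-4}$ & $\e^{-\Theta(A)}$ & $A^{\Theta(1/\e)}$
\end{tabular}
\end{center}
Here $\kappa\in(0.774,\,0.851)$ is an explicit function of the exponent of the sign-preservation game. The best rates that can be read off such a game obey parallel bounds.

The first column (Theorem~\ref{th:convex}) says that the construction of~\cite{MS} cannot be improved within the convex theory. The second column rests on one observation: a game of small dimension can only certify plays that concentrate on few forecasts. A convex target must accept mixtures of truthful plays, and these are spread over a whole grid. A non-convex target may reject them. This leads to an equivalence between dimension and minimax horizon (Theorem~\ref{th:equiv}) and to the exact exponent for two outcomes (Theorem~\ref{th:binary}). Section~\ref{sec:comp} compares these results with earlier ones.

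\section{Setup and formal definition of a reduction.}

Let $\cA$ be a set of $A\geq2$ outcomes and let $\cP=\Delta(\cA)$, with the $\ell^1$--norm. We write $\delta_a$ for the Dirac mass on $a$. An $\e$--grid is a subset of $\cP$ whose closed $\e$--balls cover $\cP$, and $N_\e$ is the least size of one. For $\e\leq1$,
\begin{equation}\label{eq:cover}
(2\e)^{-(A-1)}\leq N_\e\leq (11/\e)^{A-1}.
\end{equation}
(For the first inequality, drop one coordinate and compare volumes. For the second, count the distributions with denominator $\lceil A/\e\rceil$.) The letter $c$ denotes positive absolute constants, which may change from line to line.

A \emph{game} consists of a finite action set $\cI$, a map $\pi:\cI\to\cP$, and a payoff $m:\cI\times\cA\to\R^d$ with $d\geq1$. We extend $m$ linearly to $\Delta(\cI\times\cA)$. At round $t$, the forecaster picks $I_t$ and announces $P_t=\pi(I_t)$, while Nature picks $a_t$. The moves are simultaneous, and each player may randomize and use the whole past. Several actions may carry the same forecast, and the forecasts need not form a grid.

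For $\mu\in\Delta(\cI\times\cA)$, let $\mu(p,a)$ be the mass of $\pi^{-1}(p)\times\{a\}$, let $\mu(p)=\sum_a\mu(p,a)$, and set
\[
\Cal(\mu)=\sum_{p}\Bigl\|\sum_{a}\mu(p,a)\,(p-\delta_a)\Bigr\|_1 .
\]
This function is $2$--Lipschitz for the $\ell^1$--norm. If $\mu_T$ is the empirical distribution of $(I_t,a_t)_{t\leq T}$, then $\Cal(\mu_T)$ is the $\ell^1$--calibration score and $m(\mu_T)$ is the average payoff. A closed set $C\subset\R^d$ is \emph{approachable} if some strategy ensures $\dist(m(\mu_T),C)\to0$ a.s.\ against every strategy of Nature, where $\dist$ is the Euclidean distance.

\begin{definition}
An \emph{$\e$--reduction} of dimension $d$ is a game together with a closed approachable set $C\subset\R^d$ such that $\Cal\leq\e$ on
\[
\cM=\bigl\{\mu\in\Delta(\cI\times\cA):\ m(\mu)\in C\bigr\}.
\]
It has \emph{margin} $\rho\in(0,1]$ if all payoffs have Euclidean norm at most $1$ and $\Cal(\mu)\leq\e$ whenever $\dist(m(\mu),C)\leq\rho$. We denote by $D(\e)$ the least dimension of an $\e$--reduction and by $R(\e)$ the infimum of $\rho^{-2}$ over $\e$--reductions of any dimension. The same quantities for convex $C$ are $D_\cvx(\e)$ and $R_\cvx(\e)$.
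\end{definition}

The condition on $\cM$ holds if and only if every strategy approaching $C$ ensures $\limsup_T\Cal(\mu_T)\leq\e$ a.s. It is sufficient because, by compactness, $m(\mu_T)$ tends to $C$ exactly when $\mu_T$ tends to $\cM$. To see that it is necessary, take $\mu\in\cM$ and a deterministic sequence of pairs whose empirical distributions tend to $\mu$. The forecaster who follows this sequence as long as Nature does, and otherwise starts an approaching strategy, approaches $C$. Its score tends to $\Cal(\mu)$ if Nature never deviates.

The next lemma shows that a margin $\rho$ certifies a score of at most $\e$, with probability $0.99$, after $c\rho^{-2}$ rounds. We therefore call $R(\e)$ the \emph{certified horizon}. The lemma is a form of Blackwell's bound; see Spinat~\cite{Spinat} for non-convex sets. We prove it because we assume no uniformity in the definition of approachability, and because we need it for \emph{vector outcomes}. In that variant, Nature picks a point $y_t\in\cP$, revealed at the end of the round, and $\mu_T=\frac1T\sum_t\delta_{I_t}\otimes y_t$.

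\begin{lemma}\label{lem:finite}
Consider any $\e$--reduction.
\begin{enumerate}
\item[(i)] For every $\delta>0$ and all large $T$, some $T$--round strategy ensures that $\mu_T$ is within $\ell^1$--distance $\delta$ of $\cM$ with probability at least $1-\delta$.
\item[(ii)] Let $g$ map $\cI\times\cA$ into a Euclidean unit ball. For every $T$, some $T$--round strategy ensures $\E\,\dist\bigl(g(\mu_T),g(\cM)\bigr)\leq5/\sqrt T$, even with vector outcomes.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) fails for infinitely many $T$. For each of them, the minimax theorem gives a strategy of Nature that leaves every forecaster at distance more than $\delta$ with probability more than $\delta$. Let Nature play such strategies in succession, with lengths growing so fast that each occupies a fraction of the elapsed time tending to $1$. Then $\mu_T$ does not tend to $\cM$ in probability, which contradicts approachability.

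For (ii), first fix a strategy of Nature with outcomes in $\cA$, and let $q_t$ be the law of $a_t$ given the past. The forecaster privately simulates the strategy of (i) for the horizon $BT$. At round $t$ it runs $B$ more simulated rounds, with independent outcomes of law $q_t$, and plays one of these $B$ actions chosen uniformly. Given the past, $g(I_t,a_t)$ has the same expectation as the average of $g$ over these $B$ simulated rounds. By orthogonality of martingale increments, the real and simulated overall averages are at expected distance at most $2/\sqrt T$. For small $\delta$ and large $B$, the simulated average is at expected distance at most $1/\sqrt T$ from $g(\cM)$. By the minimax theorem, a single strategy achieves $3/\sqrt T$ against all strategies of Nature. With vector outcomes, feed this strategy private draws $a_t\sim y_t$. This adds one more martingale, and at most $2/\sqrt T$.
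\end{proof}

\section{Optimality of the grid construction among convex targets.}

We recall two classical results, prove a lemma that is valid for all targets, and then apply it to convex ones.

\subsection{Statement of two classical results.}

\begin{theorem}[Blackwell {\cite[Theorem~3]{Bla}}]\label{th:bla}
A closed convex set $C$ is approachable if and only if for every $q\in\cP$ there is $x_q\in\Delta(\cI)$ with $m(x_q\otimes q)\in C$.
\end{theorem}

\begin{theorem}[see Graf and Luschgy {\cite[Theorem~10.7]{GL}}]\label{th:KT}
For a convex body in a normed space of dimension $k$, the least number of $\e$--balls covering it, multiplied by $\e^k$, has a finite positive limit as $\e\to0$.
\end{theorem}

Theorem~\ref{th:KT} applies to $N_\e$, because centers in the affine hull of $\cP$ are no better than centers in $\cP$. Indeed, let $z=z^+-z^-$ have coordinates summing to $1$ and let $p=z^+/\|z^+\|_1$. Then for all $q\in\cP$,
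\begin{equation}\label{eq:retract}
\|p-q\|_1\leq\|z^-\|_1+\|z^+-q\|_1=\|z-q\|_1 .
\end{equation}

\subsection{Certified plays concentrate on few forecasts.}

Call a forecast $p$ \emph{central} if $\max_a p(a)\leq7/8$, so that $\|p-\delta_a\|_1\geq1/4$ for all $a$. For a set $G$ of forecasts, let
\[
\Lambda_G(\mu)=\sum_{p\in G}\Bigl\|\sum_a\mu(p,a)(p-\delta_a)\Bigr\|_1+\sum_{p\notin G}\sum_a\mu(p,a)\,\|p-\delta_a\|_1 .
\]
This upper bound on $\Cal(\mu)$ lets errors cancel only at the forecasts of $G$.

\begin{lemma}\label{lem:conc}
Consider an $\e$--reduction of dimension $d$, and let $\mu\in\cM$.
\begin{enumerate}
\item[(i)] There is a set $G$ of at most $d/(A-1)$ forecasts such that $\sum_{p\notin G}\mu(p)\min_a p(a)\leq\e$.
\item[(ii)] Let $s=d$, or let $s=81\e^2/\rho^2$ where $\rho$ is a margin of the reduction. In both cases there is a set $G$ of at most $s$ forecasts such that the central forecasts outside $G$ have total mass at most $9\e$.
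\item[(iii)] For $\tau>0$ and $G=\{p:\mu(p)\geq\tau\}$, we have $\Lambda_G(\mu)\leq\e+2d\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We ignore the forecasts of mass zero. Consider the nonnegative arrays $z(p,a)$ that vanish wherever $\mu(p,a)$ does and satisfy $\sum_a z(p,a)=\mu(p)$ for all $p$. Rescale $\mu$ on each set $\pi^{-1}(p)\times\{a\}$ to give it mass $z(p,a)$. This defines a distribution $\mu^z$, linear in $z$.

The $d$ further equations $m(\mu^z)=m(\mu)$ define a nonempty polytope, on which $\Cal(\mu^z)\leq\e$. A vertex has no more positive entries than there are equations. Hence, at a vertex,
\begin{equation}\label{eq:vertex}
\sum_p\bigl(|\mathrm{supp}\,z(p,\cdot)|-1\bigr)\leq d .
\end{equation}
In particular, at most $d/(A-1)$ forecasts have full support. Any other forecast contributes at least $\mu(p)\min_ap(a)$ to $\Cal(\mu^z)$, which proves (i). Likewise, all but $d$ forecasts have a single outcome in their support. Such a forecast contributes at least $\mu(p)/4$ if it is central, which proves (ii) for $s=d$.

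For (iii), freeze $z(p,\cdot)=\mu(p,\cdot)$ for $p\in G$. On the resulting polytope, $\Lambda_G(\mu^z)$ is affine, and we take a vertex that maximizes it. Inequality~\eqref{eq:vertex} holds for the sum over $p\notin G$. Thus $\Lambda_G(\mu^z)$ and $\Cal(\mu^z)$ differ at no more than $d$ forecasts, each of mass less than $\tau$, and
\[
\Lambda_G(\mu)\leq\Lambda_G(\mu^z)\leq\e+2d\tau .
\]

It remains to prove (ii) for a margin $\rho$. We may assume that the central forecasts have total mass more than $9\e$. Choose $\tau$ so that the numbers $w_p=\min\{\mu(p),\tau\}$, for $p$ central, sum to $9\e$. Let $y_p=\mu(p,\cdot)/\mu(p)$ and draw independent outcomes $a_p\sim y_p$. For central $p$ put
\[
z(p,\cdot)=(\mu(p)-w_p)\,y_p+w_p\,\delta_{a_p},
\]
and leave the other forecasts unchanged. For every draw, the triangle inequality gives $\Cal(\mu^z)\geq9\e/4-\Cal(\mu)>\e$, so that $\|m(\mu^z)-m(\mu)\|_2>\rho$. This difference is a sum of independent centered vectors with second moments at most $w_p^2$. Therefore $\rho^2\leq\sum_pw_p^2\leq9\e\tau$.

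Let $G$ be the set of central forecasts of mass at least $\tau$. It has at most $9\e/\tau\leq81\e^2/\rho^2$ elements, and the other central forecasts have total mass at most $9\e$.
\end{proof}

\subsection{Application to convex targets.}

\begin{theorem}\label{th:convex}
For all $A\geq2$ and $\e\leq1/40$,
\[
\frac{N_{8\e}}{2}\leq D_\cvx(\e)\leq(A-1)N_\e
\qquad\text{and}\qquad
\frac{N_{8\e}}{162\,\e^2}\leq R_\cvx(\e)\leq\frac{8AN_{\e/2}}{\e^2}.
\]
Moreover, for fixed $A$, we have $D_\cvx(\e)=(1+o(1))(A-1)N_\e$ as $\e\to0$.
\end{theorem}

\begin{proof}
The upper bounds are the construction of~\cite{MS}. For a finite $F\subset\cP$, let $m_F(p,y)\in(\R^A)^F$ have the block $p-y$ in position $p$ and zeros elsewhere, and write $m_F(p,a)=m_F(p,\delta_a)$. With $\cI=F$ we have $\Cal(\mu)=\|m_F(\mu)\|_1$. If $F$ is an $\e$--grid, the $\ell^1$--ball of radius $\e$ is approachable by Theorem~\ref{th:bla}. Each block sums to zero, so the payoffs lie in a space of dimension $(A-1)|F|$. For the margin, use an $(\e/2)$--grid, divide the payoff and the target by $\sqrt2$, and apply the Cauchy--Schwarz inequality.

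Now consider any convex $\e$--reduction, with $x_q$ as in Theorem~\ref{th:bla}. Since $x_q\otimes q\in\cM$,
\begin{equation}\label{eq:truth}
\E_{i\sim x_q}\|\pi(i)-q\|_1=\Cal(x_q\otimes q)\leq\e .
\end{equation}
By convexity, $\mu_Q=|Q|^{-1}\sum_{q\in Q}x_q\otimes q$ belongs to $\cM$ for every finite $Q\subset\cP$. Let $u$ be the uniform distribution and write $\cP_\eta=(1-\eta)\cP+\eta u$.

Take for $Q$ a maximal subset of $\cP_{1/2}$ with pairwise distances more than $4\e$. It covers $\cP_{1/2}$ at radius $4\e$, so $|Q|\geq N_{8\e}$. The $2\e$--balls around its points are disjoint and contain only central forecasts. By~\eqref{eq:truth} and Markov's inequality, each has mass at least $1/(2|Q|)$ under $\mu_Q$. A set of at most $|Q|/2$ forecasts therefore misses a central mass of at least $1/4>9\e$. By Lemma~\ref{lem:conc}(ii), both $d$ and $81\e^2/\rho^2$ exceed $N_{8\e}/2$.

For the last statement, fix $\eta\in(0,1/2)$ and let $\e\to0$. Take for $Q$ the image in $\cP_\eta$ of a smallest $\eta\e$--grid, so that $|Q|=O(N_\e)$. Apply Lemma~\ref{lem:conc}(i) to $\mu_Q$, and let $Q'$ be the set of points of $Q$ at distance more than $(1+\eta)\e$ from $G$. By~\eqref{eq:truth}, each $x_q$ gives mass at least $\eta/2$ to the forecasts within $(1+\eta)\e$ of $q$. For small $\e$, all coordinates of these forecasts are at least $\eta/(2A)$. Hence
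\[
\frac{|Q'|}{|Q|}\cdot\frac{\eta^2}{4A}\leq\e,
\qquad\text{so that}\qquad |Q'|=o(N_\e).
\]
The set $G\cup Q'$ covers $\cP_\eta$ at radius $(1+2\eta)\e$. Undoing the homothety and using~\eqref{eq:retract}, we get
\[
N_{\lambda\e}\leq\frac{d}{A-1}+o(N_\e),\qquad\text{where }\lambda=\frac{1+2\eta}{1-\eta}.
\]
By Theorem~\ref{th:KT}, $N_{\lambda\e}/N_\e\to\lambda^{-(A-1)}$. We conclude by letting $\eta\to0$.
\end{proof}

For fixed $A$ we thus have $R_\cvx(\e)\asymp\e^{-(A+1)}$. No convex target, in any dimension, turns Blackwell's bound into a rate faster than $T^{-1/(A+1)}$.

\begin{remark}
The running-time estimate in~\cite[Section~3]{MS} passes, in a footnote, from a Euclidean distance $\sqrt\delta$ to an $\ell^1$--distance $\delta$. That step would give a margin of order $\sqrt\e$, which Theorem~\ref{th:convex} rules out. The existence theorem and the convergence rates of~\cite{MS} do not use it.
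\end{remark}

\section{A construction with non-convex targets.}

In this section we prove a converse to Lemma~\ref{lem:conc}: a forecaster that uses few forecasts on each play yields a small reduction. We then compare $D$ and $R$ with the minimax horizon.

\subsection{Statement of the restricted isometry property.}

\begin{theorem}[see Baraniuk et al.\ {\cite[Section~5]{BDDW}}]\label{th:rip}
For all $k\geq1$ and $n\geq2$, there is a $d\times n$ matrix $\Phi$ with entries $\pm1/\sqrt d$, where $d\leq ck\ln n$, such that $\frac12\|z\|_2\leq\|\Phi z\|_2\leq\frac32\|z\|_2$ for all $z$ with at most $k$ nonzero entries.
\end{theorem}

\subsection{Application to the existence of small reductions.}

Let $F\subset\cP$ be finite. We say that $(F,s,\e)$ is \emph{feasible} if there is $T_0$ with the following property. For every multiple $T$ of $T_0$, some $T$--round forecaster with values in $F$ ensures, with probability $1-O(1/T)$ uniformly over Nature's strategies, that
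\begin{equation}\label{eq:feas}
|\{P_1,\dots,P_T\}|\leq s
\qquad\text{and}\qquad
\max_{t\leq T}\Bigl\|\sum_{j\leq t}m_F(P_j,a_j)\Bigr\|_1\leq\e T .
\end{equation}
The $s$ forecasts may depend on the play.

\begin{proposition}\label{prop:compress}
Let $(F,s,\e)$ be feasible and let $0<\eta\leq\min\{\e,1/2\}$. Put $J=1+\lceil2(\e/\eta)\ln(1/\eta)\rceil$ and $k=AJs$. There is an $(\e+10\eta)$--reduction with dimension at most $ck\ln(A|F|)$ and margin $\rho=\eta/(16\sqrt k)$.
\end{proposition}

\begin{proof}
Let $\cI=F$ and consider the compact set
\[
\Sigma=\bigl\{\mu\in\Delta(F\times\cA):\ \Cal(\mu)\leq\e+\eta,\ \text{ and }\mu(K)\geq1-\eta\text{ for some $K$ with }|K|\leq k\bigr\}.
\]
Take $\Phi$ from Theorem~\ref{th:rip}, with sparsity $144k$ and columns indexed by $F\times\cA$. The payoff $m(p,a)$ is the corresponding column, which is a unit vector. The target is $C=\Phi\Sigma$.

To approach $C$, let $\lambda=\eta/\e$ and restart the forecaster of~\eqref{eq:feas} in regimes of lengths $T_0\lceil(1+\lambda)^r\rceil$, $r\geq1$. By the Borel--Cantelli lemma, \eqref{eq:feas} holds a.s.\ in all but finitely many regimes. If regime $r$ ends at time $t_r$, then $t_r/t_{r-1}\to1+\lambda$. For $t$ in regime $r$, we thus have
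\[
\Cal(\mu_t)\leq\e\,t_r/t_{r-1}+o(1)=\e+\eta+o(1).
\]
For large $r$, the last $J$ regimes use at most $Js$ forecasts. The earlier rounds form a fraction at most $t_{r-J}/t_{r-1}$ of the play, and this ratio tends to $(1+\lambda)^{1-J}\leq\eta$. All limit points of $\mu_t$ therefore lie in $\Sigma$.

The margin follows from the argument of Cand\`es, Romberg, and Tao~\cite{CRT}. Let $\mu\in\Sigma$, with its set $K$, and let $\mu'$ be a distribution such that $z=\mu'-\mu$ satisfies $\|\Phi z\|_2\leq\rho$. Split $z$ into pieces $z_0,z_1,\dots$ of $144k$ entries each, in decreasing order of magnitude. Then $\|z_j\|_2\leq\|z_{j-1}\|_1/(12\sqrt k)$ for $j\geq1$, so
\[
\tfrac12\|z_0\|_2\leq\|\Phi z_0\|_2\leq\rho+\frac{\|z\|_1}{8\sqrt k}.
\]
The restriction of $z$ to $K$ thus satisfies $\|z_K\|_1\leq\sqrt k\,\|z_0\|_2\leq2\sqrt k\rho+\|z\|_1/4$. The entries of $z$ sum to zero and $z\geq-\mu$, so $\|z\|_1=2\|z^-\|_1\leq2\|z_K\|_1+2\eta$. Together these bounds give $\|z\|_1\leq8\sqrt k\rho+4\eta=9\eta/2$. Hence $\Cal(\mu')\leq\e+10\eta$.
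\end{proof}

\subsection{Equivalence with the minimax horizon.}

Let $H(\e)$ be the least $T$ for which some forecaster has expected score at most $\e$ after $T$ rounds, against every adaptive Nature with vector outcomes. No reduction enters this definition.

\begin{theorem}\label{th:equiv}
For all $A\geq2$ and $0<\eta\leq\e\leq1$,
\begin{align*}
H(\e+\eta)&\leq cA\,\eta^{-3}\min\{D(\e),R(\e)\},\\
\max\{D(\e+\eta),R(\e+\eta)\}&\leq cA^3\eta^{-7}H(\e).
\end{align*}
\end{theorem}

\begin{proof}
\emph{First inequality.} Given a margin $\rho$, Lemma~\ref{lem:finite}(ii) with $g=m$ and Markov's inequality bound the expected score by $\e+10/(\rho\sqrt T)$. This settles the case of $R$.

Given only the dimension $d$, apply that lemma to
\[
g(i,a)=\tfrac13\bigl(e_{\pi(i),a},\ \|\pi(i)-\delta_a\|_1\bigr),
\]
where the $e_{p,a}$ are orthonormal. We obtain a random $\mu\in\cM$ such that $X=3\|g(\mu_T)-g(\mu)\|_2$ has expectation at most $15/\sqrt T$. Let $\tau=\eta/(4d)$ and $G=\{p:\mu(p)\geq\tau\}$. The function $\Lambda_G$ is the sum of $\sum_{p,a}\mu(p,a)\|p-\delta_a\|_1$ and of a function of the coordinates $(p,a)$ with $p\in G$. The latter is $4$--Lipschitz for the $\ell^1$--norm and involves at most $A/\tau$ coordinates. By Lemma~\ref{lem:conc}(iii),
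\[
\Cal(\mu_T)\leq\Lambda_G(\mu_T)\leq\e+\eta/2+\bigl(1+4\sqrt{A/\tau}\bigr)X .
\]
The expectation is at most $\e+\eta$ as soon as $T\geq cAd/\eta^3$.

\emph{Second inequality.} Write $H=H(\e)$ and $\theta=\eta/16$, and let $F$ be a smallest $\theta$--grid. Define $V_H(x)=\|x\|_1$ and, backwards,
\[
V_{j-1}(x)=\min_{\psi\in\Delta(F)}\ \max_{y\in\cP}\ \E_{p\sim\psi}\,V_j\bigl(x+m_F(p,y)\bigr).
\]
Each $V_j$ is $1$--Lipschitz for the $\ell^1$--norm. By always choosing a maximizer, Nature forces an expected score of at least $V_0(0)/H$ on any forecaster with values in $F$. Rounding forecasts to $F$ raises the score by at most $\theta$. Hence $V_0(0)\leq(\e+\theta)H$.

We run $n=1+\lfloor8\theta^{-2}\ln|F|\rfloor$ copies of this game, with states $x_1,\dots,x_n$ starting at $0$, and choose their forecasts deterministically. Suppose that at step $j$ each $p_l$ were drawn independently from a minimizer at $x_l$. The variable $V_j(x_l+m_F(p_l,y))$ has mean at most $V_{j-1}(x_l)$ and lies in an interval of length $4$. Since $|F|e^{-n\theta^2/8}<1$, Hoeffding's inequality gives a choice of $p_1,\dots,p_n$ for which the average of these variables exceeds its mean by at most $\theta$, for all $y\in F$. For this choice and all $y\in\cP$,
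\[
\frac1n\sum_lV_j\bigl(x_l+m_F(p_l,y)\bigr)\leq\frac1n\sum_lV_{j-1}(x_l)+2\theta .
\]
Let $\psi_j$ be the empirical distribution of $p_1,\dots,p_n$. When $y_j$ is revealed, add $m_F(p_l,y_j)$ to each $x_l$. By telescoping and convexity of the norm, every sequence $y_1,\dots,y_H$ satisfies
\[
\Bigl\|\sum_{j\leq H}m_F(\psi_j,y_j)\Bigr\|_1\leq(\e+3\theta)H .
\]

Now repeat this procedure $r=\lceil1/\theta\rceil$ times, and stretch each of the $rH$ steps over a block of $T/(rH)$ rounds. Within a block, the forecasts are drawn independently from $\psi_j$, and $y_j$ is the empirical distribution of the outcomes. At most $rnH$ forecasts are used.

At any time, the completed repetitions contribute at most $(\e+3\theta)T$ to the norm in~\eqref{eq:feas} and the current one at most $2\theta T$, up to a martingale with bounded increments. By Doob's inequality, this martingale stays below $\theta T$ with probability $1-O(1/T)$. So $(F,rnH,\e+6\theta)$ is feasible. We conclude by Proposition~\ref{prop:compress} with $\theta$ in place of $\eta$, where~\eqref{eq:cover} gives $k\leq cA^2\theta^{-4}\ln^2(1/\theta)\,H$.
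\end{proof}

\begin{corollary}\label{cor:high}
For small enough $\e$ and all $A\geq\e^{-4}$, both $D(\e)$ and $R(\e)$ are $A^{\Theta(1/\e)}$, whereas $D_\cvx(\e)$ and $R_\cvx(\e)$ are $\e^{-\Theta(A)}$.
\end{corollary}

\begin{proof}
For small $\e$ and $n\geq\e^{-3}$, the analogue of $H(\e)$ for outcomes in the unit $\ell^1$--ball of $\R^n$ is $n^{\Theta(1/\e)}$ \cite[Theorems~1.3, 4.5, and~E.1]{Tang}. (The upper bound is due to Fishelson and Mohri~\cite{FM}; Tang credits Zou with the lower bound for the simplex.) For $n=\lfloor A/2\rfloor$, this ball is the image of $\cP$ under a linear contraction. For $n=A$ it contains $\cP$, and moving each forecast to a nearest point of $\cP$ at most doubles the score. Hence $H(\e)=A^{\Theta(1/\e)}$, and the same holds with $\e/2$ or $2\e$ in place of $\e$. We conclude by Theorems~\ref{th:equiv} and~\ref{th:convex} and by~\eqref{eq:cover}.
\end{proof}

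\section{Rates for a fixed number of outcomes.}

When $A$ is fixed, the polynomial factors of Theorem~\ref{th:equiv} matter. We now show that non-convex targets gain a power of $\e$ for every $A$, and we determine this power for $A=2$.

\subsection{Statement of the results on sign preservation.}

We use the game of Qiao and Valiant~\cite{QV} and Dagan et al.~\cite{Dagan}, in the formulation of Zou~\cite[Section~3.1]{Zou}. A \emph{table} assigns a sign to each nonempty word on $[n]=\{1,\dots,n\}$. A position in a word receives the sign of the prefix ending there. It \emph{survives} if its sign is $+$ and all later letters are strictly larger than its own, or if its sign is $-$ and all later letters are strictly smaller.

Let $S(n,k)$ be the minimum over tables of the largest number of survivors in a word of length at most $k$. A survivor also survives in any subword that contains it, the signs being kept. Splitting the alphabet or the time therefore gives
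\begin{equation}\label{eq:subadd}
S(jn,k)\leq jS(n,k)\qquad\text{and}\qquad S(n,jk)\leq jS(n,k).
\end{equation}

The \emph{value} of a random word is the minimum over tables of its expected number of survivors. Let $U(n,k)$ be the largest value of a random word on $[n]$ of length at most $k$. Then $U\leq S\leq2U$. For the second inequality, the minimax theorem gives a random table with at most $U$ expected survivors on every word, and we take its majority sign at each prefix.

\begin{theorem}[Zou {\cite[Theorems~1--2 and Section~3.1]{Zou}}; Noarov~\cite{Noarov}]\label{th:spr}
The limit $b(x)=\lim_{n}\log_nU(n,\lfloor n^x\rfloor)$ exists for $x\geq0$. It is nondecreasing and concave, and $0.7092<b(1)\leq0.884$. For binary outcomes, the minimax expected score after $T$ rounds is $T^{\gamma-1+o(1)}$, where $\gamma=\max_x(1+b(x))/(2+x)\leq200/329$.
\end{theorem}

The last inequality is Noarov's. We write $b=b(1)$ and
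\[
\kappa=\frac1{2-b}.
\]
Since $0.7092<b\leq3\gamma-1$, we have $0.774<\kappa<0.851$.

\begin{theorem}\label{th:binary}
For fixed $A\geq2$, as $\e\to0$,
\[
D(\e)\leq\e^{-(A-2+\kappa)+o(1)}\qquad\text{and}\qquad R(\e)\leq\e^{-(A+\kappa)+o(1)}.
\]
For $A=2$, both are equalities.
\end{theorem}

\subsection{Proof of the upper bounds.}

A position \emph{weakly survives} if it survives when later letters equal to its own are allowed. We control such ties with the filtering argument of Zou~\cite[Section~4.1]{Zou}.

\begin{lemma}\label{lem:ties}
Let $M$ and $s$ be powers of two and let $\ell=1+\log_2(Ms)$. There is a table on $[n]$ such that any word of length $k$ in which no letter occurs more than $M$ times has at most $\lceil k/(Ms)\rceil\,\ell^3M\,S(n,s)$ weak survivors.
\end{lemma}

\begin{proof}
By cutting the word $w$ into segments, we may assume $k\leq Ms$. Let $\alpha_t$ be the time elapsed at position $t$ since the last letter smaller than $w_t$, with $\alpha_t=t$ if there is none. Define $\beta_t$ in the same way for larger letters. The pairs $(\lfloor\log_2\alpha_t\rfloor,\lfloor\log_2\beta_t\rfloor)$ split $w$ into at most $\ell^2$ subwords.

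Let $i<t<j$ lie in one subword, with $\alpha$--values in $[2^v,2^{v+1})$. Suppose that $w_i=w_j$ and that no letter of $w$ after $i$ is smaller than $w_i$. Then $j-i=\alpha_j-\alpha_i<2^v$. If $w_t>w_i$, we would have $\alpha_t\leq t-i<2^v$, so $w_t=w_i$. Hence, in this subword, all letters after the run of equal letters containing $i$ are strictly larger than $w_i$. The symmetric statement follows from the $\beta$--values.

For each subword and each power of two $K\leq M$, form an auxiliary word from the $K$--th letters of the runs. Its length is at most $Ms/K$, and we sign it with an optimal table. The positions of ranks $K,\dots,2K-1$ in a run receive the sign of its $K$--th letter. These signs depend only on prefixes.

By the previous paragraph, each weak survivor takes its sign from a survivor of an auxiliary word. That word thus accounts for at most $K\,S(n,Ms/K)\leq M\,S(n,s)$ weak survivors, and there are at most $\ell^3$ auxiliary words.
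\end{proof}

Let $2\leq s\leq W$ be powers of two, and put $L=W^{A-2}$ and $M=2W^2/s$. Let $F$ be the set of distributions with denominator $W-1$. Fixing the coordinates $3,\dots,A$ splits $F$ into at most $L$ \emph{lines}. We number the points of a line by $(W-1)p(1)\in\{0,\dots,W-1\}$. For $0\leq i\leq i_*=\log_2(W/s)$, the \emph{cells} of level $i$ of a line are its nonempty intersections with the dyadic blocks of $W/(2^is)$ consecutive numbers.

We first answer at most $LMs$ \emph{requests} $q\in F$, each revealed before its forecast, by the scheme of corrections and placements of~\cite{Dagan}. Each cell has a $+$ account at its first point and a $-$ account at its last point. To charge $q$ to an account located at $p$ is to forecast $p$ and add $q(1)-p(1)$ to its balance. A request $q$ is treated within its own line, as follows.
\begin{itemize}
\item \emph{Correction.} If a $+$ account located after $q$ has balance above $1$, or a $-$ account located before $q$ has balance below $-1$, charge $q$ to one such account.
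\item \emph{Placement.} Otherwise, place $q$ in the cell of least level that contains it and has had fewer than $M$ placements. Level $i_*$ has no such limit, and there we forecast $q$ itself. At a level $i<i_*$, append the cell to a word on $[2^is]$ kept for this line and this level. Charge $q$ to the account of the cell whose sign is given by Lemma~\ref{lem:ties}.
\end{itemize}
A cell of positive level is used only after its parent has had $M$ placements, and at most $Ls$ cells have that many. So at most $3Ls$ cells, and $6Ls$ accounts and forecasts, are used.

Consider the $+$ account of a cell of level $i<i_*$. Its balance is never negative. It is at most $1$ whenever a placement is made in an earlier cell of the same line and level, since no correction is then available. After the last such time, it grows only through placements that weakly survive in the current word, each adding at most $1/(2^is)$. The $-$ accounts are symmetric.

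By Lemma~\ref{lem:ties} and~\eqref{eq:subadd}, the words of level $i$ have at most $2L\ell^3M2^iS(s,s)$ weak survivors in all. There are $i_*\leq\ell$ such levels. So at all times, the sum over the requests made so far satisfies
\begin{equation}\label{eq:bias}
\Bigl\|\sum m_F(p,q)\Bigr\|_1\leq12Ls+8\ell^4LW^2\,\frac{S(s,s)}{s^2}.
\end{equation}

Now let $T=LW^2B$ with $B$ an integer. We apply the minimax theorem to the probability of~\eqref{eq:feas}, as in Hart's argument~\cite{Hart}. It then suffices to answer a known strategy of Nature, so the forecaster knows the conditional law $q_t$ of $a_t$. It rounds $q_t$ to a point of $F$, at a cost of at most $2A/W$. The rounds with a given rounded value are grouped into successive batches of size $B$. The first round of a batch issues a request, and the answer is used throughout the batch.

There are at most $LW^2+|F|\leq LMs$ requests. Unfinished batches cost at most $2B|F|\leq2T/W$. The martingale that arises from replacing $q_t$ by $\delta_{a_t}$ stays below $T/W$ with probability $1-O(1/T)$. By~\eqref{eq:bias}, $(F,6Ls,\e)$ is therefore feasible as soon as
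\[
8\ell^4\,\frac{S(s,s)}{s^2}+\frac{2A+15}{W}\leq\e,\qquad\text{where }\ell=2+2\log_2W .
\]
Since $S(s,s)=s^{b+o(1)}$ and $\kappa<1$, this holds with $W=O(1/\e)$ and $s=\e^{-\kappa+o(1)}\leq W$. Proposition~\ref{prop:compress} with $\eta=\e$ gives an $11\e$--reduction with $k=\e^{-(A-2+\kappa)+o(1)}$. Both upper bounds follow. \qed

\subsection{Proof of the lower bounds for two outcomes.}

A forecaster can use a forecast again without enlarging its set of forecasts. We therefore need hard words without repeated letters, and we need to know that much shorter words are easier. Let $S^\circ(n)$ be defined like $S(n,n)$, but for words with distinct letters.

\begin{lemma}\label{lem:distinct}
We have $S^\circ(n)\geq n^{b-o(1)}$, and $b(x)<b$ for all $x<1$.
\end{lemma}

\begin{proof}
Fix a large $r$ and a random word on $[r]$, of length at most $r$, with value $v=U(r,r)$. If the letter $j$ occurs $\lambda_j$ times on average, replace it by $\lceil\lambda_j\rceil$ consecutive letters, and let each occurrence pick one of them uniformly and independently. This gives a random word $w$ on $[2r]$ in which every letter occurs at most once on average. Its value is at least $v$, because strict comparisons are preserved.

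Let $w^{(1)}=w$. Obtain $w^{(k)}$ from $w^{(k-1)}$ by substituting an independent copy of $w$ for each occurrence of a letter. This is a word of length at most $r^k$ on $[2r]^k$, ordered lexicographically.

Values are supermultiplicative under substitution \cite[Section~3.1]{Zou}. Indeed, the value is the expected sum, over positions, of the smaller of the two survival probabilities given the prefix. Given everything generated up to a position, each survival probability is at least the product of the outer and inner ones. Hence $w^{(k)}$ has value at least $v^k$.

Fix a letter $(j_1,\dots,j_k)$. Let $Z_i$ be the number of occurrences of $(j_1,\dots,j_i)$ in $w^{(i)}$, with $Z_0=1$. Given $w^{(i-1)}$, it is a sum of $Z_{i-1}$ independent variables $\xi\in[0,r]$ of mean at most $1$. For $\theta_i=1/(r(i+1))$,
\[
\E e^{\theta_i\xi}\leq1+\theta_i+r\theta_i^2\leq e^{\theta_{i-1}} .
\]
By induction, $\E e^{\theta_kZ_k}\leq e$. Let $M_k=\lceil r(k+1)(1+k\ln(2r^2))\rceil$. By a union bound, no letter of $w^{(k)}$ occurs more than $M_k$ times, except with probability $r^{-k}$.

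Split each letter into $M_k$ consecutive ones, used in turn by its successive occurrences. Outside the exceptional event this makes the letters distinct, and it preserves strict comparisons. Thus $S^\circ((2r)^kM_k)\geq v^k-1$. As $S^\circ$ is nondecreasing, we get $\liminf_n\log_nS^\circ(n)\geq\ln v/\ln(2r)$. This ratio tends to $b$ as $r\to\infty$.

For the second claim, consider $k=\lfloor n^2/\ln^3n\rfloor$ steps of a simple random walk started in the middle of $[n]$. By the reflection principle, each position survives with probability at least $c/\sqrt k$, whatever its sign. The walk leaves $[n]$ with probability $o(1/k)$. So $S(n,n^2)\geq c\sqrt k-1$, and $b(2)\geq1>b$. If $b(x)=b$ for some $x<1$, concavity would force $b(2)\leq b$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:table}
Let $A=2$, consider an $\e$--reduction, and let $s$ be either of the two quantities of Lemma~\ref{lem:conc}(ii). For all $2\leq n\leq1/(100\e)$,
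\[
S^\circ(n)\leq37\e n^2+S(n,\lfloor s\rfloor).
\]
\end{lemma}

\begin{proof}
We adapt the adversary of~\cite{QV,Dagan}. Identify $\cP$ with $[0,1]$, which halves distances. For $j\in[n]$, let $x_j=\frac14+\frac j{2n}$ and $Y_j=[x_j-\frac1{4n},x_j+\frac1{4n})$. These intervals are disjoint and consist of central forecasts. Let $T=37n^2\theta$ for a large integer $\theta$, and let the forecaster follow Lemma~\ref{lem:finite}(i).

Nature will draw $a_t$ with a mean $q_t$ defined below. Set $Z_t(p)=\sum_{i\leq t:\,P_i=p}(q_i-p)$. A round with $P_t=p\leq q_t$ raises the positive part of $Z(p)$ by some amount, said to be \emph{created}. It lowers the negative part by some amount, said to be \emph{cancelled}. The roles of the two parts are exchanged if $p>q_t$. The two amounts add up to $|q_t-p|$, and the total cancelled never exceeds the total created.

Given a nonempty word with distinct letters, Nature plays one phase per letter. In the phase of the letter $j$, it uses $q_t=x_j$ until one of the following events occurs, which labels the phase:
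\begin{itemize}
\item[$(+)$] the amount created during the phase at forecasts to the left of $Y_j$ reaches $\theta$;
\item[$(-)$] the amount created during the phase at forecasts to the right of $Y_j$ reaches $\theta$;
\item[$(0)$] the phase contains $4n\theta$ rounds with a forecast in $Y_j$.
\end{itemize}
A phase creates at most $3\theta+1\leq4\theta$, so $\sum|q_t-P_t|\leq8n\theta$ over all phases. Hence at most $32n^2\theta$ of their rounds have a forecast outside the current interval. At most $4n^2\theta$ have a forecast inside it. All phases thus end before time $T$, and Nature keeps its last mean until then.

Take $\delta$ small in Lemma~\ref{lem:finite}(i) and then $\theta$ large. Since the set of forecasts is finite, replacing the outcomes by their means changes the score by $o(1)$ in probability. By Lemma~\ref{lem:conc}(ii), the following two properties then hold with probability as close to $1$ as we wish:
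\begin{enumerate}
\item[(a)] $\sum_p|Z_T(p)|\leq\e T$;
\item[(b)] for some set $G$ of at most $s$ forecasts, at most $10\e T$ rounds have a central forecast outside $G$.
\end{enumerate}
There are finitely many words. We can therefore fix the forecaster's randomness, and the uniform variables that generate $a_t$ from $q_t$, so that (a) and (b) hold for all words at once. The label of a phase is then a function of the prefix.

Suppose that a position labeled $+$ survives. From its phase onward, the mean stays to the right of the forecasts that triggered the label, so the positive parts of $Z$ at these forecasts never decrease. The label $-$ is symmetric. The amounts created by surviving phases thus add up in $\sum_p|Z_T(p)|$. By (a), there are at most $\e T/\theta=37\e n^2$ such phases.

Since $4n\theta>10\e T$, property (b) shows that the interval of a phase labeled $0$ meets $G$. The letters are distinct, so at most $s$ positions are labeled $0$. Signing their subword with an optimal table adds at most $S(n,\lfloor s\rfloor)$ survivors.
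\end{proof}

To finish the proof of Theorem~\ref{th:binary}, fix $0<\kappa'<\kappa$ and take $n=\lfloor\e^{-\kappa'}\rfloor$. For small $\e$, Lemma~\ref{lem:table} applies, and $\e n^2\leq n^{2-1/\kappa'}$ with $2-1/\kappa'<b$. The first claim of Lemma~\ref{lem:distinct} then gives $S(n,\lfloor s\rfloor)\geq n^{b-o(1)}$, and the second gives $s\geq n^{1-o(1)}$. Letting $\kappa'\to\kappa$, we find that both $d$ and $81\e^2/\rho^2$ are at least $\e^{-\kappa+o(1)}$. \qed

\subsection{Comparison to previous work.}\label{sec:comp}

\subsubsection{Reductions.}

The reductions of Foster~\cite{Foster}, Mannor and Stoltz~\cite{MS}, and Abernethy, Bartlett, and Hazan~\cite{ABH} all have convex targets. We know of no earlier lower bound on the size of such a reduction, and of no earlier use of a non-convex target for calibration. Dann et al.~\cite{Dann} study the loss of rates in another reduction, from approachability to regret minimization. Bounding a dimension through the affine fibers of a statistic is a familiar idea in property elicitation; see, e.g., Finocchiaro, Frongillo, and Waggoner~\cite{FFW}.

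Our lower bounds concern what follows from the distance of the average payoff to the target. A particular strategy may be better calibrated than its reduction certifies. We also make no claim about the cost of computing a strategy that approaches our non-convex targets.

\subsubsection{Two outcomes.}

The number of rounds needed for accuracy $\e$ is $\e^{-x+o(1)}$, with three different exponents:
\[
\underbrace{x=3}_{\text{convex targets}},\qquad
\underbrace{x=2+\kappa\in(2.774,\,2.851)}_{\text{arbitrary targets}},\qquad
\underbrace{x=1/(1-\gamma)<2.551}_{\text{minimax}}.
\]
The last one is due to~\cite{Zou,Noarov}. The middle one corresponds to a cumulative error $T^{(3-b)/(5-2b)}$. Chen~\cite{Chen} records this as the rate of the best earlier conversion from sign preservation, in the line of~\cite{Dagan,DF}, and improves on that conversion by tracking observed rather than expected errors. For $A=2$, our upper bound recasts the earlier rate as a reduction. The new statement is the matching lower bound: no payoff and no target can do better with Blackwell's Euclidean bound.

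\subsubsection{More outcomes.}

Horizons polynomial in $A$ were obtained in~\cite{Peng,FGMS,FM}, and the repetition of a lottery over a block of rounds is taken from these works. Theorem~\ref{th:equiv} shows that any bound on $H$ can be recovered, up to polynomial factors, from the approachability of a single closed set. Theorem~\ref{th:convex} shows that this set cannot be convex if the horizon is to be polynomial in $A$. For fixed $A\geq3$, we have not determined the exponent of $D(\e)$. By Theorem~\ref{th:equiv}, it differs from the exponent of $H(\e)$ by at most an absolute constant.

\end{document}
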